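# Popularity Adjusted Block Models Need $(K-1)^2+2$ Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Koo, Tang and Trosset showed that the $K$ communities of a Popularity Adjusted Block Model (PABM) occupy orthogonal subspaces of a $K^2$-dimensional spectral embedding. We determine how far this dimension can be lowered. Over all PABMs whose popularities have bounded densities and are bounded away from zero, consistent community detection takes exactly $(K-1)^2+2$ leading eigenvectors, and exact recovery takes exactly $K^2-1$. For generic parameters and $K\ge3$, these numbers fall to $K+1$ and $2K$. The positive eigenvalues alone always suffice for consistency, and for $K\ge4$ so do the negative eigenvalues alone. The lower bounds come from explicit models. They hold for every estimator that sees the embedding to within an arbitrarily small fixed fraction of its sampling error.

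## 1 Introduction

Spectral inference on a random graph begins with a choice of dimension. One keeps some eigenvectors of the adjacency matrix, treats their rows as points in Euclidean space, and looks for structure among the points. The customary number to keep is the rank of the edge probability matrix $P$.

In a Block Model, each vertex has one of $K$ hidden labels. For the Stochastic Block Model and its degree-corrected version, $P$ has rank at most $K$. The Popularity Adjusted Block Model (PABM) of Sengupta and Chen (2018) gives each vertex a separate affinity for each community, and the rank rises to $K^2$.

Koo, Tang and Trosset (2023), henceforth KTT, identified the PABM as a Generalized Random Dot Product Graph (Rubin-Delanchy et al., 2022) with $K(K+1)/2$ positive and $K(K-1)/2$ negative eigenvalues. In the embedding given by these $K^2$ eigenvectors, the communities lie in orthogonal $K$-dimensional subspaces. The algorithms of KTT and their spectral successors use all $K^2$ eigenvectors.

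The smallest eigenvalues are the hardest to separate from noise, so it is natural to ask how many can be given up. Orthogonality is lost when eigenvectors are discarded, but the communities may remain distinguishable. Table 1 gives the exact answer for every $K\ge2$.

| | Consistency | Exact recovery |
|---|---|---|
| Every model | $(K-1)^2+2$ | $K^2-1$ |
| Almost every model | $K+1$ | $\min\{2K,\,K^2-1\}$ |

*Table 1: The number of leading eigenvectors needed when the average degree is only assumed to grow faster than $\log n$. Corollary 1 is the precise statement.*

For $K=10$, the entries are 83, 99, 11 and 20. Thus the dimension used by KTT can be reduced from quadratic to linear for almost every model, but only by one if exact recovery is required in all models. For $K\ge3$, discarding a second eigenvector raises the required degree to order $n^{2/(K-1)}$.

Section 2 describes the geometry of a truncated embedding. Section 3 turns this geometry into an algorithm and a matching lower bound, and Section 4 derives Table 1 and related thresholds. Section 5 discusses what remains open. Theorems 1, 2 and 3(a) are proved where they are stated, and the remaining theorems are proved in the Appendix.

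## 2 Truncated Embeddings of PABMs

### 2.1 Notation and Scope

Fix $K\ge2$. Vertex $i\in[n]$ has a label $z_i\in[K]$ and a popularity vector $\lambda_i\in\mathbb R^K$. The pairs $(z_i,\lambda_i)$ are drawn independently from a fixed law, which we call the *model*. We assume that every label has positive probability and that, given the label, $\lambda_i$ has a bounded density with compact support in $(0,1]^K$.

Given these pairs, the adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means
$$P_{ij}=\rho_n\lambda_{iz_j}\lambda_{jz_i},\qquad 0<\rho_n\le1 .$$
We write $d=n\rho_n$ and always assume $d/\log n\to\infty$. Constants $C$ may depend on the model, but not on $n$. A vector is *positive* if all its entries are, and $\mathbf 1$ denotes a vector of ones.

We use the latent positions of KTT, arranged as matrices. Let $\mathbb M$ be the space of real $K\times K$ matrices with the Frobenius inner product, and let $\Pi x=x^\top$. Let $S_k\subset\mathbb M$ consist of the matrices that vanish outside row $k$. The latent position of vertex $i$ is $x_i=e_{z_i}\lambda_i^\top\in S_{z_i}$, and
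$$P_{ij}=\rho_n\langle x_i,\Pi x_j\rangle=\rho_n\operatorname{tr}(x_ix_j).$$
Let $\mathcal X_k\subset S_k$ be the support of $x_i$ given $z_i=k$.

The matrices $G_k=\mathbb E[\lambda_i\lambda_i^\top 1\{z_i=k\}]$ are positive definite. The *moment operator* $G$ on $\mathbb M$ applies $G_k$ to row $k$. We set $T=G\Pi$, so that
$$\text{row $k$ of $Tx$ is $G_k$ applied to column $k$ of $x$.}\tag{1}$$

The operator $T$ is similar to $G^{1/2}\Pi G^{1/2}$. Its eigenvalues $\mu_1\ge\dots\ge\mu_{K^2}$ are therefore real, with $K(K+1)/2$ positive and $K(K-1)/2$ negative. Choose eigenvectors $u_a$ such that $r_a=G^{-1}u_a$ satisfies $\langle r_a,u_b\rangle=\delta_{ab}$. Then
$$Gr_a=\mu_a\Pi r_a,\qquad \operatorname{tr}(u_au_b)=\mu_a\delta_{ab},\qquad P_{ij}=\rho_n\sum_a\mu_a\langle r_a,x_i\rangle\langle r_a,x_j\rangle, \tag{2}$$
and the random variables $\langle r_a,x_i\rangle$ are orthonormal in $L^2$.

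### 2.2 Two Truncated Embeddings

**Definition 1 (Population embedding).** A *selection* is a set $\mathcal I\subset[K^2]$ such that $\mu_a\ne\mu_b$ whenever $a\in\mathcal I$ and $b\notin\mathcal I$. It is *leading* if $|\mu_a|>|\mu_b|$ for all such pairs. Its size is denoted by $m$. Its embedding map and kernel are
$$\Phi x=(\langle r_a,x\rangle)_{a\in\mathcal I},\qquad N=\ker\Phi=\operatorname{span}\{u_b:b\notin\mathcal I\}.$$

**Definition 2 (Observed embedding).** Let $\hat v_1,\dots,\hat v_{K^2}$ be orthonormal eigenvectors for the $K(K+1)/2$ largest and $K(K-1)/2$ smallest eigenvalues of $A$, in decreasing order. Put $\hat Y=\sqrt n\,[\hat v_a]_{a\in\mathcal I}$. Let $\mathbb O$ be the group of orthogonal matrices that commute with $\operatorname{diag}(\mu_a)_{a\in\mathcal I}$. For fixed $\sigma\ge0$, the observed embedding is
$$\tilde Y=\hat YQ+\sigma d^{-1/2}\,\Xi .$$
Here $Q$ is uniform on $\mathbb O$, $\Xi$ has independent standard normal entries, and both are independent of everything else.

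*Remark 1.* The matrix $Q$ represents the usual non-identifiability of eigenvectors. For simple eigenvalues it only changes signs. The last term fixes a precision, so that an estimator cannot decode information from remote digits of $\hat Y$. The sampling error of a row has scale $d^{-1/2}$ (Lemma 2). Our upper bounds hold for every $\sigma\ge0$, and our lower bounds hold for every $\sigma>0$, however small.

**Definition 3 (Separation and collision).** For $k\ne\ell$, let
$$\Omega_{k\ell}=\{x\in S_k:\Phi x\in\Phi S_\ell\},\qquad c_{k\ell}=K-\dim\Omega_{k\ell}.$$
The *separation* is
$$c=\min\{c_{k\ell}:k\neq\ell,\ \Omega_{k\ell}\cap\mathcal X_k\ne\emptyset\},$$
with $c=\infty$ if there is no such pair. A *collision* is a matrix in $N$ whose first row is positive, whose second row is negative, and whose other rows vanish.

A collision exhibits popularity vectors in communities 1 and 2 with the same embedding. Discarding further eigenvectors preserves collisions and cannot increase any $c_{k\ell}$. Section 3 shows that $c\ge1$ gives consistency and $c=\infty$ gives exact recovery.

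### 2.3 The Geometry of Truncated PABMs

An arbitrary projection can merge two $K$-dimensional subspaces by removing $K$ dimensions. A spectral projection must remove almost twice as many, because its kernel is invariant under $T$.

**Theorem 1 (Every model).** *Suppose that a selection discards $s$ positive and $t$ negative eigenvalues, and let $k\ne\ell$.*

*(a) $\dim\Omega_{k\ell}\le\min\{s+1,\ t+3,\ (s+t)/2+1\}$.*

*(b) If $K\ge3$ and $\Omega_{k\ell}$ meets $\mathcal X_k$, then $\dim\Omega_{k\ell}\le s+t-1$.*

*(c) Every leading selection of size at least $K^2-1$ has $c=\infty$.*

*Proof.* Let $N_0=N\cap(S_k+S_\ell)$. The space $\Omega_{k\ell}$ is the projection of $N_0$ onto $S_k$.

By (2), the quadratic form $\operatorname{tr}(x^2)$ has signature $(s,t)$ on $N$. On $N_0$ it equals $x_{kk}^2+x_{\ell\ell}^2+2x_{k\ell}x_{\ell k}$. It is nonnegative where $x_{k\ell}=x_{\ell k}$, so $\dim N_0-1\le s$. It vanishes where $x_{kk}=x_{\ell\ell}=x_{k\ell}=0$, so $\dim N_0-3\le t$.

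Next consider the map $N_0\to N/N_0$ induced by $T$, and call its rank $R$. Each $G_j$ is invertible, so by (1) a matrix lies in the kernel of this map exactly when it vanishes outside columns $k$ and $\ell$. Hence $R\ge\dim\Omega_{k\ell}-2$, and
$$s+t=\dim N\ge\dim N_0+R\ge2\dim\Omega_{k\ell}-2 .$$
This proves (a). Under the hypothesis of (b), some matrix in $N_0$ has no zero column. Then $R\ge1$, which proves (b).

Part (c) is trivial when $N=0$ and follows from (b) when $K\ge3$. For $K=2$, conjugate $T^{-1}=\Pi G^{-1}$ by the map that negates $x_{12}$ and $x_{21}$. The off-diagonal entries of each $G_k^{-1}$ are negative, so the result is a nonnegative matrix whose square has positive entries. By the Perron–Frobenius theorem, the eigenvector of $T$ for the eigenvalue of smallest modulus has sign pattern $\left[\begin{smallmatrix}+&-\\-&+\end{smallmatrix}\right]$. No multiple of it has a positive row. ∎

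In particular,
$$c\ge1\quad\text{whenever}\quad s\le K-2,\quad\text{or}\quad t\le K-4,\quad\text{or}\quad s+t\le2K-3. \tag{3}$$

**Theorem 2 (Almost every model).** *For Lebesgue-almost every $(G_1,\dots,G_K)$, the numbers $|\mu_a|$ are distinct, and every selection of size $m\ge K$ satisfies $\dim\Omega_{k\ell}=\max\{0,2K-m\}$ for all $k\ne\ell$.*

*Proof.* Allow the $G_k$ to be complex symmetric matrices, and let $\mathcal D$ be the set of tuples for which $T$ has distinct eigenvalues. If the $G_k$ are diagonal, with entries $g_{k\ell}=(G_k)_{\ell\ell}>0$, then the eigenvalues are $g_{kk}$ and $\pm\sqrt{g_{k\ell}g_{\ell k}}$ for $k<\ell$. Fix such a base point at which these are distinct. Then $\mathcal D$ is the complement of a proper algebraic subset, so it is connected.

Let $\tilde{\mathcal D}$ be the covering space whose points are tuples in $\mathcal D$ together with an ordering of the eigenvalues. We first show that $\tilde{\mathcal D}$ is connected.

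Fix $k\ne\ell$. Starting from the base point, vary only $\alpha=(G_k)_{kk}$, $\beta=(G_k)_{k\ell}$ and $\gamma=(G_k)_{\ell\ell}$. This changes $T$ only on the invariant block of positions $(k,k),(k,\ell),(\ell,k)$, where its characteristic polynomial is
$$(\mu-\alpha)(\mu^2-\gamma g_{\ell k})-\beta^2g_{\ell k}.$$
Every monic cubic has this form, with $\alpha,\gamma,\beta^2$ depending continuously on the cubic.

Move the three roots in $\mathbb C$ to any permutation of their starting positions, avoiding one another and the other eigenvalues. A continuous function on an interval has a continuous square root, and $\beta^2=0$ at both ends. The motion therefore comes from a closed loop in $\mathcal D$.

Loops thus realize all permutations of each triple $\{g_{kk},\pm\sqrt{g_{k\ell}g_{\ell k}}\}$. These triples cover the spectrum and are connected through their overlaps, so loops realize the full symmetric group. Hence $\tilde{\mathcal D}$ is connected.

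Now form the $K^2\times K^2$ matrix whose columns are the ordered eigenvectors, and consider any square minor. Eigenvectors can locally be chosen holomorphic, and rescaling them does not affect whether the minor vanishes. The matrix is invertible, so the minor is nonzero for some ordering of the columns. By connectedness, it vanishes on no open subset of $\tilde{\mathcal D}$. The same holds for the sum of any two eigenvalues, since two positive eigenvalues can be ordered into their positions.

The real zeros of a nonzero holomorphic function form a null set. So for almost every real $G$, the moduli are distinct and all the minors are nonzero. For such $G$, the projection of $N$ onto any set of matrix positions has full rank. Since $\dim N=K^2-m$ and $m\ge K$, we obtain $N\cap S_\ell=0$ and $\dim(N\cap(S_k+S_\ell))=\max\{0,2K-m\}$. ∎

To construct examples, we need to know which operators $G$ come from models. Let $\mathcal C$ be the cone of completely positive matrices, that is, sums of matrices $ww^\top$ with $w\ge0$. Let $\mathcal G$ be the set of $G$ whose blocks all lie in the interior $\mathcal C^\circ$. By Cholesky factorization, $\mathcal C^\circ$ contains all positive definite matrices of order at most two with positive entries. Part (a) below is known (Dickinson, 2010).

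**Lemma 1.** *(a) If $M\in\mathcal C$ is positive definite and $w$ is positive, then $M+ww^\top\in\mathcal C^\circ$.*

*(b) Let $M_0$ be block diagonal with blocks in $\mathcal C^\circ$. Every symmetric matrix with positive entries that is close enough to $M_0$ lies in $\mathcal C^\circ$.*

*(c) Let $G\in\mathcal G$ and let $w_1,w_2$ be positive vectors. Every small enough positive multiple of $G$ is the moment operator of a model whose density in community $k=1,2$ is bounded below near $\tau w_k$, for a common $\tau>0$.*

*Proof.* (a) Otherwise a supporting hyperplane gives a symmetric $B\ne0$ with $x^\top Bx\ge0$ for all $x\ge0$ and $\langle B,M\rangle=w^\top Bw=0$. The quadratic form has an interior minimum at $w$, so $B$ is positive semidefinite. This contradicts $\langle B,M\rangle=0$.

(b) Subtract a small multiple of $\mathbf{11}^\top$. Then clear the off-block entries by subtracting nonnegative multiples of $(e_i+e_j)(e_i+e_j)^\top$. The remainder is block diagonal and close to $M_0$, so (a) applies.

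(c) Consider finite measures with bounded density and compact support in $(0,\infty)^K$. Their second moment matrices form a dense convex subset of $\mathcal C$, which therefore contains $\mathcal C^\circ$. Represent each $G_k$ by such a measure, after first setting aside a small uniform measure around $w_k$ for $k=1,2$. Normalize the total mass and shrink all popularity vectors by a common factor $\tau$. ∎

The next theorem shows that the preceding bounds are attained. Write $m_*=\min\{2K,K^2-1\}$.

**Theorem 3 (Extremal models).**

*(a) Let $(s,t)$ be $(K-1,K-1)$ or $(K,K-2)$. For some $G\in\mathcal G$, there is a leading selection of size $(K-1)^2+1$ that discards $s$ positive and $t$ negative eigenvalues, has a collision, and has $c_{12}=c_{21}=0$.*

*(b) Let $1\le j\le K-2$. For some $G\in\mathcal G$, there is a leading selection of size $K^2-2j$ that has a collision and has $c_{12},c_{21}\le K-j$.*

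*(c) For every $G$ in some nonempty open set $\mathcal U\subset\mathcal G$, there is a leading selection of size $m_*-1$ that has a collision.*

*Proof of (a).* We start with two communities and then attach the others.

For $K=2$, take $G_k=\Gamma_k$, where
$$\Gamma_1=\begin{bmatrix}10&6\\6&5\end{bmatrix},\qquad\Gamma_2=\begin{bmatrix}5&6\\6&10\end{bmatrix}.$$
Call the resulting operator $T_0$. By (1), it has eigenvalues $14,7,-2,1$, with respective eigenvectors
$$f_1=\begin{bmatrix}3&2\\2&3\end{bmatrix},\quad f_2=\begin{bmatrix}2&1\\-1&-2\end{bmatrix},\quad f_3=\begin{bmatrix}1&2\\-2&-1\end{bmatrix},\quad f_4=\begin{bmatrix}2&-3\\-3&2\end{bmatrix}.$$
The leading selection of size two has kernel $N_2=\operatorname{span}\{f_3,f_4\}$. This space projects onto each row, and $f_3$ is a collision.

The extension uses one more property of this example. Let $\tau=\sqrt{13/6}<3/2$. The matrix $H=f_1+\tau f_2$ has positive rows
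$$h_1^\top=(3+2\tau,\,2+\tau),\qquad h_2^\top=(2-\tau,\,3-2\tau).$$
The matrix $\{(13+8\tau)f_3+(4+3\tau)f_4\}/7$ has rows $h_1^\top$ and $-(38+25\tau,\,5+2\tau)/7$. Because $48\tau^2=104$, the second row equals $-\kappa h_2^\top$ for some $\kappa>0$. Together with (2), this gives
$$\operatorname{diag}(1,-\kappa)H\in N_2,\qquad\operatorname{tr}(Hx)=0\ \text{ for all }x\in N_2. \tag{4}$$

For $K\ge3$, split the indices into $\{1,2\}$ and $\{3,\dots,K\}$. Let $R=I_{K-2}+\epsilon\mathbf{11}^\top$ and $B=8\,\mathbf{11}^\top+\operatorname{diag}(1,\kappa)$. Define
$$G_1=\begin{bmatrix}\Gamma_1&\epsilon h_1\mathbf 1^\top\\ \epsilon\mathbf 1h_1^\top&R\end{bmatrix},\quad G_2=\begin{bmatrix}\Gamma_2&\epsilon h_2\mathbf 1^\top\\ \epsilon\mathbf 1h_2^\top&R/\kappa\end{bmatrix},\quad G_\ell=\begin{bmatrix}B&0\\0&3I\end{bmatrix}+\epsilon\mathbf{11}^\top\quad(\ell\ge3).$$
By Lemma 1, $G\in\mathcal G$ for small $\epsilon>0$.

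With $\delta=(1,-1)^\top$ and $\delta'=(1,-\kappa)^\top$, let $N$ be the $(2K-2)$-dimensional space of matrices
$$[x,y,w]:=\begin{bmatrix}x&\delta y^\top\\ w\delta'^\top&0\end{bmatrix},\qquad x\in N_2,\quad y,w\in\mathbb R^{K-2}.$$
Using (1), $B\delta=\delta'$ and $(Hx)_{22}=-(Hx)_{11}$, we compute
$$T[x,y,w]=\big[\,T_0x+\epsilon(\mathbf 1^\top w)\operatorname{diag}(1,-\kappa)H,\ \ Rw+\epsilon(Hx)_{11}\mathbf 1,\ \ y\,\big].$$
By (4), $N$ is invariant for every $\epsilon$.

At $\epsilon=0$, the eigenvalues on $N$ are $-2$, $1$, and $K-2$ copies of the pair $\pm1$. All other eigenvalues belong to $\{14,\,7,\,\pm\sqrt{9+8/\kappa},\,\pm3\}$. By continuity, for small $\epsilon$ the space $N$ is the kernel of a leading selection, with $(s,t)=(K-1,K-1)$.

The matrices $[x,y,0]$ project onto both $S_1$ and $S_2$, so $c_{12}=c_{21}=0$. The matrix $[f_3,\mathbf 1,0]$ is a collision.

For $(s,t)=(K,K-2)$, exchange $\Gamma_1$ and $\Gamma_2$. The eigenvectors of $T_0$ become the $f_a$ with their columns exchanged, and the eigenvalues become $14,-7,2,1$. Exchange the columns of $H$ as well and repeat the construction. ∎

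**Example 1.** Suppose that the labels are uniform and that all popularities are independent and identically distributed, with mean $a$ and variance $b$. Then every $G_k$ equals $\Gamma=(bI+a^2\mathbf{11}^\top)/K$, and $T^2x=\Gamma x\Gamma$. The leading selection of size $2K-1$ has as its kernel the matrices with zero row and column sums. None of these has a positive row, so $c=\infty$. Every retained eigenvalue exceeds the $(K-1)^2$ discarded ones in modulus by a factor of at least $\sqrt{1+Ka^2/b}$.

## 3 Algorithms and Lower Bounds

We measure an estimator $\hat z$ by its misclustering count,
$$\operatorname{Err}=\min_\pi\#\{i:\pi(\hat z_i)\ne z_i\},$$
where $\pi$ ranges over permutations of $[K]$. There are two objectives:

1. Consistency: $\mathbb E\operatorname{Err}/n\to0$.
2. Exact recovery: $\mathbb P(\operatorname{Err}=0)\to1$.

### 3.1 Previous Work

Noroozi, Rimal and Pensky (2021) introduced subspace clustering for the PABM, and KTT moved it to the $K^2$-dimensional embedding. Yuan et al. (2025) observed that rows from the same community can also be orthogonal, contrary to one direction of Theorem 2 of KTT. They obtained exact recovery by refining a $K^2$-dimensional spectral method. Bhadra, Tang and Sengupta (2025) proved exact recovery for a least squares fit of $K$ subspaces, again in dimension $K^2$.

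Dreveton et al. (2025) characterized the exponentially small error rate attainable from the whole graph. They also raised the question of embedding dimension, reporting numerically that $K$ eigenvectors can be too few. We know of no earlier theorem for the full-rank PABM at dimensions strictly between $K$ and $K^2$.

In other graph models, Fishkind et al. (2013) studied dimensions that are too large. Taing and Levin (2026) showed that too small a dimension prevents recovery of the latent positions. Their bound does not address recovery of labels.

The count $K+1$ is familiar from subspace clustering. Vidal, Ma and Sastry (2005) showed that a generic projection to this dimension keeps $K$-dimensional subspaces distinct, and Heckel, Tschannen and Bölcskei (2017) analyzed random projections. A spectral projection is determined by the model, so those results do not apply. Our proof of Theorem 2 borrows the monodromy idea behind the uniform position principle of Harris (1980). The Appendix uses the leave-one-out method, as in Abbe et al. (2020), and a reduction to single-vertex testing, as in Zhang and Zhou (2016).

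### 3.2 Algorithm for Community Detection

We use the least squares criterion of Bradley and Mangasarian (2000) and Bhadra, Tang and Sengupta (2025). After truncation, the subspaces $\Phi S_k$ may intersect and may have unequal dimensions, so the dimensions must also be estimated. For subspaces $\mathbf L=(L_1,\dots,L_K)$ of $\mathbb R^m$ and a matrix $Y$ with rows $y_i$, let
$$\operatorname{res}(\mathbf L;Y)=\Big(\frac1n\sum_i\min_k\operatorname{dist}(y_i,L_k)^2\Big)^{1/2}.$$

> **Algorithm 1: Subspace clustering of a truncated embedding.**
>
> **Data:** Observed embedding $\tilde Y$, number of communities $K$.
>
> **Result:** Labels $\hat z_1,\dots,\hat z_n$.
>
> 1. List the integer vectors $\min\{K,m\}\ge p_1\ge\dots\ge p_K\ge1$ in increasing lexicographic order.
> 2. For each vector in turn, minimize $\operatorname{res}(\mathbf L;\tilde Y)$ subject to $\dim L_k=p_k$. Stop when the minimum is at most $(\log n)^{-1/4}$ or the list ends.
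> 3. Assign each row of $\tilde Y$ to the nearest of the last subspaces fitted.

**Theorem 4.** *Let $\sigma\ge0$. If $1\le c<\infty$, Algorithm 1 satisfies $\mathbb E\operatorname{Err}\le Cn\,d^{-c/2}$. If $c=\infty$, it achieves exact recovery.*

The proof also applies when the minimization is restricted to a net of mesh $1/n$. This takes polynomial time for fixed $K$.

### 3.3 Lower Bound for Community Detection

**Theorem 5.** *Let $\sigma>0$. Suppose that $x^{(1)}\in S_1$ and $x^{(2)}\in S_2$ satisfy $\Phi x^{(1)}=\Phi x^{(2)}$, and that the density in community $k=1,2$ is bounded below near $x^{(k)}$. Put $c'=\max\{c_{12},c_{21}\}$. Then every estimator based on $\tilde Y$, even one that knows the model and $\rho_n$, satisfies*
$$\mathbb E\operatorname{Err}\ge C^{-1}n\,d^{-c'/2}$$
*for large $n$. If $d^{c'/2}=O(n)$, then also $\liminf\mathbb P(\operatorname{Err}>0)>0$.*

The constants in Theorems 4 and 5 may depend on $\sigma$. Scaling $G$ does not change $N$. By Lemma 1(c), every $G\in\mathcal G$ with a collision therefore yields models to which Theorem 5 applies.

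## 4 Applications

Call a selection *consistent* or *exact* if the corresponding objective is attainable for every $\sigma>0$ and every sequence $\rho_n$ with $d/\log n\to\infty$. "Almost every model" means every model whose moment operator lies outside some null set.

**Corollary 1 (Number of eigenvectors).** *Each entry of Table 1 is the least $m_0$ such that all leading selections of size at least $m_0$ have the indicated property.*

*Proof.* First consider every model. If $m\ge(K-1)^2+2$, then $s+t\le2K-3$, so (3) and Theorem 4 give consistency. Theorems 3(a) and 5 rule it out at $m=(K-1)^2+1$.

Theorems 1(c) and 4 give exactness for $m\ge K^2-1$. It fails at $m=K^2-2$ by Theorem 5, applied to Theorem 3(b) if $K\ge3$ and to Theorem 3(a) if $K=2$.

For almost every model, Theorem 2 gives $c\ge1$ when $m\ge K+1$ and $c=\infty$ when $m\ge2K$. Conversely, take $G\in\mathcal U$ outside the null set of Theorem 2. For $K\le m<m_*$, its leading selection has a collision and $c'=m-K$. Theorem 5 rules out consistency at $m=K$ and exactness at $m=m_*-1$. By Lemma 1(c), the moment operators of these failing models include all small multiples of such $G$, so they do not form a null set. ∎

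**Corollary 2 (Signs of eigenvalues).** *In every model, any selection containing $\binom K2+2$ positive eigenvalues is consistent. The $\binom K2+1$ largest positive eigenvalues need not be. If $K\ge4$, the negative eigenvalues alone are consistent in every model.*

*Proof.* The first and last claims are the cases $s\le K-2$ and $t=0$ of (3). For the second, take Theorem 3(a) with $s=K-1$ and discard the remaining negative eigenvalues. ∎

**Corollary 3 (Rates).** *(a) Let $K\ge3$ and $\sigma>0$. Leading selections of size $K^2-2$ permit exact recovery in every model if and only if $n\rho_n/n^{2/(K-1)}\to\infty$.*

*(b) Let $K<m<m_*$. For almost every model, the leading selection of size $m$ gives*
$$\mathbb E\operatorname{Err}=O\big(n(n\rho_n)^{-(m-K)/2}\big).$$
*For $\sigma>0$, this rate is optimal on a family of models whose moment operators do not form a null set.*

*Proof.* In (a), Theorem 1(b) gives $c\ge K-1$, and Theorem 3(b) with $j=1$ gives $c'\le K-1$. In (b), Theorem 2 gives $c\ge m-K$, and the models in the proof of Corollary 1 have $c'=m-K$. Apply Theorems 4 and 5. ∎

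For example, when $K=3$, seven of the nine eigenvectors can be too few for exact recovery even in a dense graph.

## 5 Discussion

The rank of a PABM and the dimension needed to cluster it are different quantities. Typically the second is linear in $K$. In the worst case, at most $2K-3$ eigenvectors can be discarded without losing consistency, and only one without losing exact recovery. The indefinite inner product of KTT is needed to represent $P$, but by Corollary 2 it is never needed for consistent clustering.

Our lower bounds concern the truncated embedding at the precision of Definition 2, not the graph itself. In every example, the full embedding still gives exact recovery. All results hold for fixed $K$ and a fixed model, with a gap between retained and discarded eigenvalues.

Two finer questions remain open. For a leading selection of size $K^2-2j$ with $2\le j\le K-2$, we have shown only that the worst separation is $K-j$ or $K-j-1$. Also, each pair $(s,t)$ with $t\ne K-3$ either satisfies (3) or is coordinatewise at least one of the failing pairs in Theorem 3(a). We have not decided the pairs with $t=K-3$ and $s\ge K+1$.

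## Appendix: Proofs of Theorem 3(b, c), Theorem 4, and Theorem 5

### Proof of Theorem 3(b)

Let $\bar K=K-2$, $\Sigma=\operatorname{diag}(1,-1)$, $M=\Gamma_1\Sigma$ and $h=(26,3)^\top$. The matrix $M$ has eigenvalues $7$ and $-2$, and $M^2(1,3)^\top=-h$.

Let $\Theta$ be the orthogonal projection onto a $(j-1)$-dimensional subspace of $\mathbf 1^\perp\subset\mathbb R^{\bar K}$, and put $R=I+\epsilon^3\mathbf{11}^\top-\epsilon^4\Theta$. Let $J$ be the permutation matrix that exchanges indices 1 and 2. Define
$$G_1=\begin{bmatrix}\Gamma_1&\epsilon h\mathbf 1^\top\\ \epsilon\mathbf 1h^\top&R\end{bmatrix},\quad G_2=JG_1J,\quad G_\ell=\begin{bmatrix}\mathbf{11}^\top+\gamma I_2&0\\0&I\end{bmatrix}+\mathbf{11}^\top\quad(\ell\ge3).$$
We fix a small $\epsilon>0$ and then take $\gamma>0$ small. Lemma 1 gives $G\in\mathcal G$.

The operator $T$ preserves the *even* matrices, with $JxJ=x$, and the *odd* matrices, with $JxJ=-x$. At $\gamma=0$, the kernel of $G$ consists of odd matrices. The even eigenvalues therefore stay bounded away from zero as $\gamma\to0$.

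An odd matrix is determined by $v=(x_{11},x_{12})^\top$, $y=(x_{1\ell})_{\ell\ge3}$ and $w=(x_{\ell1})_{\ell\ge3}$. Since $G_\ell(e_1-e_2)=\gamma(e_1-e_2)$ for $\ell\geq3$, equation (1) reads
$$T(v,y,w)=\big(Mv+\epsilon(\mathbf 1^\top w)h,\ \ Rw+\epsilon(h^\top\Sigma v)\mathbf 1,\ \ \gamma y\big). \tag{5}$$
On the subspace where $v=0$ and $y,w\perp\mathbf 1$, the eigenvalues are $j-1$ pairs $\pm\sqrt{\gamma(1-\epsilon^4)}$ and $\bar K-j$ pairs $\pm\sqrt\gamma$.

There remains the four-dimensional subspace where $y$ and $w$ are multiples of $\mathbf 1$. Its eigenvalues tend to $7,-2,0,0$ as $\gamma\to0$. The triple
$$u(\mu)=\big(-\epsilon\bar K(M-\mu I)^{-1}h,\ \ (\mu/\gamma)\mathbf 1,\ \ \mathbf 1\big)$$
is an eigenvector with eigenvalue $\mu$ provided that $\mu^2=\gamma f(\mu)$, where
$$f(\mu)=1+\bar K\epsilon^3-\bar K\epsilon^2h^\top\Sigma(M-\mu I)^{-1}h .$$
Since $\Sigma M^{-1}=\Gamma_1^{-1}$ is positive definite, $0<f(0)<1-\epsilon^4$ for small $\epsilon$. The two small eigenvalues are thus $\mu_\pm=\pm(1+o(1))\sqrt{\gamma f(0)}$.

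It follows that $\mu_\pm$ and the pairs $\pm\sqrt{\gamma(1-\epsilon^4)}$ are strictly the $2j$ eigenvalues of smallest modulus. Let $N$ be the span of their eigenvectors. By the resolvent identity, $N$ contains
$$\frac{u(\mu_+)-u(\mu_-)}{\mu_+-\mu_-}=\big(-\epsilon\bar K(M-\mu_+I)^{-1}(M-\mu_-I)^{-1}h,\ \ \mathbf 1/\gamma,\ \ 0\big).$$
The first component tends to $\epsilon\bar K(1,3)^\top$, so this matrix is a collision for small $\gamma$.

The space $N$ also contains $(0,y,0)$ for every $y$ in the range of $\Theta$. We have found a $j$-dimensional space of odd matrices in $N\cap(S_1+S_2)$. Such matrices are determined by either of their two rows, so $c_{12},c_{21}\le K-j$. ∎

### Proof of Theorem 3(c)

Call $G$ *good* if its blocks are positive definite members of $\mathcal C$, it has a leading selection of size $m_*-1$ with a collision, and
$$N+S_1+S_2=\mathbb M. \tag{6}$$
Under small perturbations, the spectral gap and (6) persist, and $N\cap(S_1+S_2)$ varies smoothly. Hence all elements of $\mathcal G$ near a good $G$ are good, and it suffices to find one good $G$ for each $K$. For $K=2$, the example in Theorem 3(a) is good.

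*Case $K=3$.* Take $G_1,G_2$ from the preceding proof with $j=1$. Let $G_3=\gamma I+gg^\top$, where $g=(\gamma,\gamma,1)^\top$. Formula (5) is unchanged.

At $\gamma=0$, the operator $T$ is block triangular with eigenvalues $14,7,-2,1,1,0,0,0,0$. On its generalized kernel, $x_{33}=0$, the vectors $y=(x_{13},x_{23})$ and $w=(x_{31},x_{32})$ are free, and the upper left block is a linear function of $w$.

For small $\gamma$, there is therefore a leading selection of size five. It discards $\mu_\pm$, so it has a collision. Its kernel $N$ is a graph over $(y,w)$, on which $x_{33}=a^\top y+b^\top w$ with $a,b\to0$ as $\gamma\to0$.

Suppose that $a=0$, and take $x\in N$ with $y=(1,1)$ and $w=0$. The third row of $Tx\in N$ is
$$G_3(1,1,0)^\top=(\gamma+2\gamma^2,\ \gamma+2\gamma^2,\ 2\gamma)^\top .$$
This forces $2=(1+2\gamma)(b_1+b_2)$, which is impossible for small $\gamma$. Hence $a\ne0$, so $N$ projects onto $S_3$. This is (6).

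*Case $K\ge4$.* Let $G^o\in\mathcal G$ be good for $K-1$ communities, with collision $Z$, which we pad with zeros. For large $\omega$ and then small $\gamma$, define
$$G_k=\operatorname{blockdiag}(G_k^o,\omega)\ \ (k=1,2),\qquad G_k=\operatorname{blockdiag}(G_k^o,\gamma)\ \ (3\le k<K),$$
$$G_K=\omega gg^\top+\gamma\operatorname{diag}(1,2,1,\dots,1),\qquad g=e_1+e_2+e_K .$$
The eigenproblem $Gr=\mu\Pi r$ splits into three blocks. The first is the old problem. The second consists of the positions $(k,K),(K,k)$ for $3\le k<K$ and has eigenvalues $\pm\gamma$. With $q=r_{K1}+r_{K2}+r_{KK}$, the third is
$$\omega r_{kK}=\mu r_{Kk},\quad \omega q+k\gamma r_{Kk}=\mu r_{kK}\quad(k=1,2),\qquad \omega q+\gamma r_{KK}=\mu r_{KK}.$$

At $\gamma=0$, the third block has eigenvalues $2\omega,-\omega,0,0,0$. Let $\nu_+$ and $\nu_-$ be its eigenvalues near $2\omega$ and $-\omega$. Normalize their eigenvectors $r^\pm$ by $r^\pm_{1K}=1$. Then
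$$r^\pm_{2K}=\beta_\pm:=\frac{\nu_\pm^2-\gamma\omega}{\nu_\pm^2-2\gamma\omega},$$
and these two numbers are positive and distinct.

The leading selection of size $2K-1$ consists of the old selection and $\nu_\pm$. Since $\beta_+\ne\beta_-$, the map $\Phi$ sends $S_1+S_2$ onto $\mathbb R^{2K-1}$, which is (6). The kernel of this restriction is spanned by $Z$. It remains to give the zero entries $Z_{1K}$ and $Z_{2K}$ the required signs.

For $j\in\{1,2\}$, set $(G_1)_{jK}=(G_1)_{Kj}=\epsilon$. For small $\epsilon>0$, the matrix $G_1$ stays in $\mathcal C$, as one sees by subtracting $\epsilon(e_j+e_K)(e_j+e_K)^\top$. The kernel vector $Z(\epsilon)$ and the simple eigenvectors $r^\pm(\epsilon)$ vary smoothly. Use dots for derivatives at $\epsilon=0$.

Differentiating the eigenproblem shows that the old block of $\dot r^\pm$ is $-(G^o-\nu_\pm\Pi)^{-1}(e_1e_j^\top)$. Differentiating $\langle Z(\epsilon),r^\pm(\epsilon)\rangle=0$ then gives
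$$\dot Z_{1K}+\beta_\pm\dot Z_{2K}=\big\langle Z,(G^o-\nu_\pm\Pi)^{-1}(e_1e_j^\top)\big\rangle=-Z_{j1}/\nu_\pm+O(\omega^{-2}).$$

For large $\omega$, the two right sides have opposite signs. Because $\beta_\pm>0$, this forces $\dot Z_{1K}\dot Z_{2K}<0$. Subtracting the two equations shows that $(\beta_+-\beta_-)\dot Z_{2K}$ has the sign of $-Z_{j1}$. Since $Z_{11}>0>Z_{21}$, one choice of $j$ gives $\dot Z_{2K}<0<\dot Z_{1K}$. For this $j$ and small $\epsilon>0$, $Z(\epsilon)$ is a collision and $G$ is good. ∎

### A leave-one-out lemma

The last two proofs use the fact that one vertex has little effect on the other rows of the embedding. Let $Y$ have rows $y_i=\Phi x_i$. Let $\mathcal F_i$ consist of the latent positions $x_j$, $j\ne i$, and the edges not incident to $i$.

**Lemma 2.** *For each $i$, there are an $\mathcal F_i$-measurable matrix $Y^{(i)}$ with zero $i$th row, a random $W_i\in\mathbb O$, and a random $\xi_i\ge1$ such that*
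$$\|\hat YW_i-Y^{(i)}-e_iy_i^\top\|_F\le\frac{\xi_i}{\sqrt d},\qquad \|Y^{(i)}+e_iy_i^\top-Y\|_F\le\xi_i\sqrt{\frac nd}.$$
*For every $b\ge1$ and large $n$, we have $\mathbb E[\xi_i^b\mid x_i]\le C_b$ uniformly in $x_i$, and $\mathbb P(\max_i\xi_i>C_b\sqrt{\log n})\le n^{-b}$.*

*Proof.* We use two tools. The first is Theorem 5.2 of Lei and Rinaldo (2015). It states that if edges are independent with probabilities at most $d/n$ and $d\ge\log n$, then $\|A-\mathbb EA\|\le C_b\sqrt d$ with probability at least $1-n^{-b}$.

The second is a form of the Davis–Kahan bound. Let $U$ consist of $m$ orthonormal eigenvectors of a symmetric matrix $B$. Let $D$ be a symmetric $m\times m$ matrix whose spectrum is at distance at least $g$ from the other eigenvalues of $B$. Then, for every $n\times m$ matrix $Z$,
$$\min_{W^\top W=I}\|UW-Z\|_F\le\frac2g\|BZ-ZD\|_F+\|Z^\top Z-I\|_F . \tag{7}$$
Indeed, expansion in eigenbases of $B$ and $D$ gives $\|(I-UU^\top)Z\|_F\le\|BZ-ZD\|_F/g$. The singular values of $U^\top Z$ and $Z$ differ by at most this amount in $\ell_2$. Taking $W$ to be the polar factor of $U^\top Z$ gives (7).

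We may treat each eigenspace separately, so assume $\mu_a=\mu$ for all $a\in\mathcal I$. The estimates below hold for all $i$ simultaneously outside an event of probability $n^{-b}$. They also hold after conditioning on any one latent position.

*Step 1: deleting a vertex.* Let $S$ be the empirical second moment matrix of the vectors $(\langle r_a,x_j\rangle)_{a\le K^2}$, and put $\zeta=1+\sqrt n\|S-I\|_F$. By Hoeffding's inequality, $\zeta$ has bounded moments and is at most $C\sqrt{\log n}$. Writing $P_i$ and $A_i$ for $i$th columns, equation (2) and $d\le n$ give
$$\|Y^\top P_i-d\mu y_i\|\le C\zeta\sqrt d\quad\text{for all }i. \tag{8}$$

Let $A^{(i)}$ be $A$ with row and column $i$ set to zero. We have $\|A-P\|\le C\sqrt d$ and $\|P_i\|\le d/\sqrt n$. Hence $\|A_i\|$ and $\|A^{(i)}-P\|$ are at most $C\sqrt d$. The nonzero eigenvalues of $P$ are those of $dS^{1/2}\operatorname{diag}(\mu_a)S^{1/2}$. By Weyl's inequality, the selected eigenvalues of $A$ and $A^{(i)}$ are $d\mu+O(\zeta\sqrt d)$, at distance at least $d/C$ from the others.

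Let $U$ be the orthonormal basis of the selected invariant subspace of $A^{(i)}$ that is closest to $Z=(Y-e_iy_i^\top)/\sqrt n$. Set $U=0$ if a selected eigenvalue vanishes. Then $U$ is $\mathcal F_i$-measurable and has zero $i$th row. Put $Y^{(i)}=\sqrt nU$.

By (8), $\|A^{(i)}Z-d\mu Z\|_F\le C\zeta\sqrt d$, so (7) yields
$$\|U-Z\|_F\le C\zeta/\sqrt d. \tag{9}$$
Also $A^{(i)}U=UD$ for a symmetric $D$ with $\|D-d\mu I\|\le C\zeta\sqrt d$.

*Step 2: restoring the vertex.* Put $w_i=D^{-1}U^\top A_i$ and $U'=U+e_iw_i^\top$. Direct multiplication gives $AU'-U'D=A_iw_i^\top$ and $U'^\top U'=I+w_iw_i^\top$. By (7), some orthogonal $W_i$ satisfies
$$\|\hat YW_i/\sqrt n-U'\|_F\le C\|w_i\|/\sqrt d+\|w_i\|^2 . \tag{10}$$
With $\eta_i=\|U^\top(A_i-P_i)\|/\sqrt{\rho_n}$, equations (8) and (9) give
$$\|\sqrt n\,w_i-y_i\|\le C(\zeta+\eta_i)/\sqrt d. \tag{11}$$

*Step 3: bounding $\eta_i$.* Let $\theta_i\le1$ be the largest row norm of $U$. Given $\mathcal F_i$ and $x_i$, each coordinate of $U^\top(A_i-P_i)$ is a sum of independent centered terms. These are bounded by $\theta_i$ and have total variance at most $\rho_n$. Bernstein's inequality gives
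$$\eta_i\le C\big(\sqrt{\log n}+\theta_i\log n/\sqrt{\rho_n}\big).$$
By (11), $\|w_i\|\le C/\sqrt n+C\theta_i\log n/d=o(1)$.

The right side of (10) is therefore at most $\|w_i\|$. It follows that row $j$ of $\hat Y/\sqrt n$ has norm at most $2\|w_j\|$, and then that $\theta_i\le3\max_j\|w_j\|$. Because $\log n/d\to0$, these inequalities imply that every $\|w_i\|$ and $\theta_i$ is at most $C/\sqrt n$. In particular, $\eta_i\le C\sqrt{\log n}$.

On the $\mathcal F_i$-measurable event $\{\theta_i\le\sqrt{\rho_n}\}$, Bernstein's inequality also bounds all conditional moments of $\eta_i$. Define $\xi_i\ge1$ as the smallest number satisfying the two stated inequalities. By (9)–(11), $\xi_i\le C(\zeta+\eta_i)$ outside the exceptional event. On that event $\xi_i\le Cn$, which contributes a bounded amount to the $b$th moment. ∎

### Proof of Theorem 4

Let $W_*\in\mathbb O$ minimize $\|\hat YW-Y\|_F$. Since $\hat Y/\sqrt n$ has orthonormal columns, Lemma 2 gives $\|W_*-W_i\|_F\le4\xi_i/\sqrt d$. The algorithm is invariant under rotations, so we may take its input to be $\hat YW_*$ plus the Gaussian term. After enlarging $\xi_i$, with the same moment and tail properties, we have
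$$\|\tilde y_i-y_i\|+\Delta\le\xi_i/\sqrt d,\qquad\text{where }\Delta=n^{-1/2}\|\tilde Y-Y\|_F. \tag{12}$$
Replacing $Y$ by $\tilde Y$ changes any residual by at most $\Delta$. By Markov's inequality, $\Delta\le(\log n)^{-1/4}$ outside an event of probability $O(d^{-K})$.

*Identifying the subspaces.* Let $L_k=\Phi S_k$, numbered by decreasing dimension. Since $c\ge1$, no $L_k$ contains another. Given $z_i=k$, the point $y_i$ has a density on $L_k$. Hence the population residual of a tuple $\mathbf L'$ vanishes only if each $L_k$ lies in some $L_j'$.

Suppose that this happens and that the dimension vector of $\mathbf L'$ is lexicographically at most that of $\mathbf L$. If $L'_j=L_j$ for all $j<k$, then $L_k\subset L'_j$ for some $j\ge k$, while $\dim L_j'\le\dim L_k'\le\dim L_k$. So $L_j'=L_k$, and we may exchange $L_j'$ with $L_k'$. By induction, $\mathbf L'$ is a relabeling of $\mathbf L$.

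The set of tuples is compact. By Hoeffding's inequality on a finite net, $\operatorname{res}(\cdot\,;Y)$ is uniformly within any fixed tolerance of the population residual, except with exponentially small probability. The algorithm therefore stops at the true dimensions. Its output satisfies $\operatorname{res}(\hat{\mathbf L};Y)\le2\Delta$ and, after relabeling, lies in any prescribed neighborhood of $\mathbf L$.

For small fixed $\beta>0$, consider the points of community $k$ at distance at least $\beta$ from every other $L_\ell$. They are nearest to $\hat L_k$. Except with exponentially small probability, the sum of $y_iy_i^\top/n$ over these points is bounded below on $L_k$. The residual bound then shows that the orthogonal projections onto $\hat L_k$ and $L_k$ differ by at most $C\Delta$.

*Counting errors.* Suppose that a vertex $i$ in community $k$ is assigned to $\ell\ne k$. By (12), $\operatorname{dist}(y_i,L_\ell)\le C\xi_i/\sqrt d$. The function $x\mapsto\operatorname{dist}(\Phi x,L_\ell)$ is a norm on $S_k/\Omega_{k\ell}$, so
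$$\operatorname{dist}(x_i,\Omega_{k\ell})\le C\xi_i/\sqrt d. \tag{13}$$

If $c=\infty$, the left side is bounded below, while $\max_i\xi_i/\sqrt d\to0$ in probability. This gives exact recovery.

Otherwise $c\le K$. Given $x_i$, the probability of (13) is at most
$$\min\big\{1,\ C\big(\sqrt d\operatorname{dist}(x_i,\Omega_{k\ell})\big)^{-K-1}\big\}.$$
Integration against the bounded density gives $O(d^{-c_{k\ell}/2})$. If $\Omega_{k\ell}$ misses $\mathcal X_k$, it gives $O(d^{-(K+1)/2})$. Sum over $i$ and $\ell$, and add $O(nd^{-K})$ for the exceptional events. ∎

### Proof of Theorem 5

*Two hypotheses for one vertex.* The projections of $N\cap(S_1+S_2)$ to $S_1$ and $S_2$ both have rank at least $K-c'$. Both are therefore injective on a generic subspace of that dimension. This gives a subspace $E\subset S_1$ of codimension $c'$ and an isomorphism $\Psi:S_1\to S_2$ with $\Phi\Psi=\Phi$ on $E$.

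For small fixed $\beta>0$, let $V$ be uniform on
$$\{x\in S_1:\|x\|\le\beta,\ \operatorname{dist}(x,E)\le d^{-1/2}\}.$$
Put $X_1=x^{(1)}+V$ and $X_2=x^{(2)}+\Psi V$. Then $\|\Phi X_1-\Phi X_2\|\le C/\sqrt d$. Moreover, $X_k$ has a density $\phi_k\le Cd^{c'/2}$ with respect to the law of $x_i$. Let $\mathbb P_{i,k}$ be the experiment in which $x_i$ is replaced by $X_k$.

Couple $\mathbb P_{i,1}$ and $\mathbb P_{i,2}$ using the same $V$ and $\mathcal F_i$, and mark the second experiment with primes. Both have the same $Y^{(i)}$. By Lemma 2 and Markov's inequality,
$$\|\hat YW_i-\hat Y'W_i'\|_F\le C/\sqrt d$$
with probability at least $1/2$.

Take $Q=W_iQ_0$ and $Q'=W_i'Q_0$, with $Q_0$ independent and uniform on $\mathbb O$. On the event above, $\tilde Y$ and $\tilde Y'$ are conditionally Gaussian with means at most $C/\sigma$ standard deviations apart. They can thus be coupled to agree with probability bounded below. Hence there is a constant $\beta_0>0$ such that every guess $g_i$ based on $(\mathcal F_i,\tilde Y)$ satisfies
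$$\beta_0\le\sum_{k=1}^2\mathbb P_{i,k}(g_i\ne z_i)=\mathbb E\big[(\phi_1+\phi_2)(x_i)\,1\{g_i\ne z_i\}\big]. \tag{14}$$
In particular, $\mathbb P(g_i\ne z_i)\ge d^{-c'/2}/C$.

*From one vertex to all.* Given an estimator $\hat z$, let $\pi_i$ be the permutation that best aligns it with $z$ on the vertices other than $i$. Take $g_i=\pi_i(\hat z_i)$, and let $n_{\min}$ be the smallest community size.

Fix a permutation attaining $\operatorname{Err}$. Every other permutation makes at least $n_{\min}-2\operatorname{Err}$ errors. So if $3\operatorname{Err}+1<n_{\min}$, all the $\pi_i$ equal the optimal permutation, and $\#\{i:g_i\ne z_i\}=\operatorname{Err}$.

We have $n_{\min}\ge n/C$ except with exponentially small probability. On that event, $\#\{i:g_i\ne z_i\}\le C\operatorname{Err}$ whether or not $3\operatorname{Err}+1<n_{\min}$. Summing over $i$ proves the first claim.

Finally, each event $\{g_i\ne z_i\}$ is contained in $\mathcal B=\{\operatorname{Err}>0\}\cup\{n_{\min}<2\}$. The average $n^{-1}\sum_i(\phi_1+\phi_2)(x_i)$ has mean 2 and variance at most $Cd^{c'/2}/n$. Averaging (14) over $i$ and applying the Cauchy–Schwarz inequality gives
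$$\mathbb P(\mathcal B)\ge\frac{\beta_0^2}{4+Cd^{c'/2}/n}.$$
This proves the second claim. ∎
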